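# The Doubly Exponential Price of Time Resolution in Lindbladian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum device cannot be probed for less than some minimum time $t_0$, and dissipation acting during this time degrades the information available about its generator. Rigorous protocols for learning local Lindbladians take $t_0$ below the inverse local interaction strength. Beyond that scale, the known lower bound on their cost is exponential in $t_0$. We show that the cost is in fact doubly exponential, already for qubit chains with exponentially decaying interactions. For every $\theta>0$ and all large $t_0$, deciding whether one qubit of a long chain carries a field of order $\varepsilon$ requires $\Omega\big((1/\varepsilon)^{\exp(t_0^{1-\theta})}\big)$ experiments, even with ancillas, quantum memory and adaptivity. Conversely, an ansatz-free in situ protocol learns every coefficient from $(1/\varepsilon)^{\exp(O(t_0))}\log n$ experiments. The coarsest time resolution that permits polynomial cost on $n$ qubits is therefore $(\log\log n)^{1+o(1)}$. The hard generators are time independent. They contain a cascade of autonomous timers, each of which cancels the signal left by its predecessors.

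## I. Introduction

The Lindbladian of a quantum device lists its coherent couplings and its Markovian error mechanisms, which makes it the natural target of calibration. Most protocols reconstruct it from the initial slope of a measured signal. Pulse rise times and dead times make the beginning of that signal inaccessible. One must therefore ask what can be learned when every evolution lasts at least $t_0$.

Ivashkov, Romanov, Gong, Gu, Hu and Yelin [1] gave an ansatz-free in situ protocol for $M$-sparse Lindbladians with $t_0=\widetilde\Theta(1/M)$. They proved that a polynomially coarser resolution can force exponentially many experiments, and they singled out the minimum evolution time as a key open problem. For local generators, later protocols reach a resolution set by the local interaction strength [2–5]. For arbitrary generators, they reach one set by the global norm [6]. All of these operate inside a short-time window. For Hamiltonians, Shin, Lee and Oh [7] showed that the window can be left behind at a moderate cost.

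Less is known about open systems outside this window. The hard instances of Ref. [1] are Pauli noise generators for which $t_0$ times the noise rate per qubit is $\Theta(n)$. Their cost $\Omega(2^n)$ is thus singly exponential in that product, as one would expect from a signal that relaxes at a bounded rate. It is natural to guess that relaxation is the only obstruction. A geometrically local device would then be learnable at cost $e^{O(t_0)}$, which is polynomial in $n$ for $t_0=O(\log n)$.

The main result of this work is that this guess is wrong by a full exponential. Write the generator of a chain of $n$ qubits in the Pauli basis,

$$
\mathcal L(\rho)=-i\sum_{P\ne I}h_P[P,\rho]+\sum_{P,Q\ne I}a_{PQ}\Big(P\rho Q-\tfrac12\{QP,\rho\}\Big). \tag{1}
$$

We construct two such generators whose coefficients decay exponentially with range, at any prescribed rate. Their fields on the first qubit differ by a constant. Yet their channels agree, for all $t\ge t_0$, up to an error $\exp(-\exp(t_0^{1-o(1)}))$ in diamond norm. We also give a protocol that nearly matches the resulting lower bound.

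Two earlier ideas are close to the construction. The lower bounds of Refs. [2, 6] use dissipative terms to cancel the signal of a Hamiltonian coefficient, and obtain polynomial overheads without restricting the evolution time. In the theory of unique continuation, doubly exponential decay is produced by passing a solution through ever more strongly damped modes [8, 9]. There the steps are scheduled by coefficients that vary along the evolution. Here the generator is time independent and the learner chooses the input. The schedule must therefore be kept by the system itself, and it must work from every initial state.

## II. Overview of Results

The *span* of a term in Eq. (1) is the shortest interval that contains the supports of its Pauli strings. Fix a decay rate $\kappa>0$ and define

$$
|\mathcal L|_\kappa=\max_{x\in[n]}\ \sum_{\text{terms whose span contains }x}|\text{coefficient}|\;e^{\kappa|\text{span}|}. \tag{2}
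$$

The normalization $|\mathcal L|_\kappa\le1$ fixes the unit of time. Terms of any weight are allowed, and the learner is not told which ones occur.

**Problem 1 (Learning at time resolution $t_0$).** Let $\mathcal L$ be an unknown time-independent Lindbladian with $|\mathcal L|_\kappa\le1$. A query applies $e^{t\mathcal L}$ for a chosen $t\ge t_0$. With probability at least $2/3$, estimate all $h_P$ and $a_{PQ}$ to additive error $\varepsilon$. Unreported coefficients count as estimated by zero.

As in the lower bound of Ref. [1], $t_0$ limits the duration of a query and does not limit the spacing between durations. We write $N_{\exp}$ for the number of queries.

**Lower bound.** The first result holds even if the learner has ancillas and quantum memory and applies arbitrary operations between queries. Its formal statement is Theorem 5.

**Result 1 (Cost of time resolution).** There is an $\varepsilon_0=\varepsilon_0(\kappa)>0$ with the following property. For every $\theta\in(0,1)$, all sufficiently large $t_0$, all $\varepsilon\le\varepsilon_0$ and all $n$, Problem 1 requires

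$$
N_{\exp}\ \ge\ \tfrac23\min\Big\{e^{n},\ (1/\varepsilon)^{\exp(t_0^{1-\theta})}\Big\}.
$$

This many queries are needed just to decide whether the coefficient $h_{Z_1}$ of $Z$ on the first qubit equals $0$ or $3\varepsilon$.

**Upper bound.** The second result needs only product Pauli eigenstates and single-qubit Pauli measurements. Its formal statement is Theorem 6.

**Result 2 (Learning at any time resolution).** A nonadaptive, ancilla-free protocol solves Problem 1 with

$$
N_{\exp}\ \le\ (1/\varepsilon)^{\exp(O(1+t_0))}\log (2n) .
$$

**The resolution threshold.** Together, the two results show that the optimal exponent of $1/\varepsilon$ on long chains is $\exp(t_0^{1+o(1)})$. In particular, the standard quantum limit is unattainable once $t_0$ exceeds a constant. For fixed $\varepsilon\le\varepsilon_0$, a small constant $c>0$ and any fixed $\theta>0$, they give:

| Time resolution | Number of queries |
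|---|---|
| $t_0\le c\log\log n$ | $n^{o(1)}$ suffice |
| $t_0\ge(\log\log n)^{1+\theta}$ | $n^{\omega(1)}$ are necessary |
| $t_0\ge(\log n)^{1+\theta}$ | $\Omega(e^n)$ are necessary |

## III. Hiding a field

Suppose that the signal of a perturbation has fallen to $\delta$ by time $u$. Exponential decay of interactions permits arbitrary couplings of strength about $\sqrt\delta$ across a block of $k=\Theta(\log(1/\delta))$ further qubits. We extend the perturbation by a weak term that writes a copy of the state into this block. A second weak term, present under both hypotheses, plays the copy back near time $u$ with the opposite sign. The product of the two strengths is enough to cancel the signal.

This helps only if the copy then disappears. The block therefore consists of *timers*. A timer is a finite-range Lindbladian on $O(\log u)$ qubits that can hold data until time $u$, but relaxes from every state to a fixed vacuum by time $u+\tau$. Running a reversible counter as a high-order transport scheme gives $\tau=O(u^{1/p})$ for any fixed $p$ (Appendix B).

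The learner may fill the block with an arbitrary state, which the copy must also record. This is possible because of the relaxation just described. Components of the input in which many timers differ from the vacuum are negligible by time $u+\tau$. The remaining components span a small space, which fits inside the memory of the block itself.

One stage turns an error $\delta$ at time $u$ into an error $\delta^b$ at time $u+\tau$, for a constant $b>1$ (Appendix C). There is room for $\Theta(t_0/\tau)$ stages, which yields the double exponential. Each stage is carried out twice, to suppress the perturbation both when it acts early and when it acts late (Appendix D).

## IV. Learning from late times

The algorithm combines standard tools. Under Eq. (2), local expectation values obey derivative bounds that make them analytic in a strip of constant width around the positive time axis. Each step of extrapolation toward $t=0$ loses a constant fraction of the known digits, so $O(t_0)$ steps require $e^{O(t_0)}$ times as many digits. This loss is familiar from numerical analytic continuation [10] and from classical simulation of quantum dynamics [11]. We collect the data by shadow process tomography [12] and convert slopes into coefficients by local Pauli inversion [13]. Result 1 shows that no other use of the dynamics can do substantially better.

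## V. Conclusion and Outlook

For chains with exponentially decaying interactions, the cost of a minimum evolution time is doubly exponential. Extremely weak many-body terms, which have little effect on short-time learning, can conceal a single-qubit field at late times.

Two questions remain. The first is whether $t_0^{1-\theta}$ can be replaced by $\Omega(t_0)$, which would follow from suitable timers with $\tau=O(1)$. The second concerns interactions of bounded weight. The construction uses terms of growing weight with exponentially small coefficients, so it does not determine the cost for strictly finite-range or bounded-degree generators.

## Appendix A: Notation

For superoperators, $\|\cdot\|$ is the diamond norm. It is submultiplicative under composition, multiplicative under tensor products, and equal to one on channels. Maps on a subsystem are extended by the identity. We call a map *real* if it preserves Hermiticity.

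Every map on $n$ qubits has a unique expansion $\mathcal M(\rho)=\sum_{P,Q}\chi_{PQ}P\rho Q$. The matrix $\chi$ is the normalized Choi operator in the Bell basis, so its operator norm is at most $\|\mathcal M\|$. If $\mathcal M$ is real and $\operatorname{tr}\circ\mathcal M=0$, then $\mathcal M$ has the form (1) with

$$
a_{PQ}=\chi_{PQ},\qquad h_P=-\operatorname{Im}\chi_{PI}.
$$

It is a Lindbladian when $a\succeq0$. On $r$ qubits, Eq. (2) gives $\|\mathcal M\|\le2r|\mathcal M|_\kappa$.

If $P$ and $Q$ are supported in a set $W$, averaging over Pauli strings gives the local inversion formula [13]

$$
4^{-|W|}\sum_{\operatorname{supp}O\subseteq W}2^{-n}\operatorname{tr}\big[O\,\mathcal M(POQ)\big]=\sum_{\operatorname{supp}R\cap W=\emptyset}\chi_{PR,\,QR}. \tag{A1}
$$

If $\mathcal Ce^{t\mathcal L}\mathcal C=0$ for all $t$, the Dyson series terminates:

$$
e^{t(\mathcal L+\mathcal C)}=e^{t\mathcal L}+\int_0^te^{(t-t')\mathcal L}\,\mathcal C\,e^{t'\mathcal L}\,dt'. \tag{A2}
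$$

Let $\mathcal D_r(\rho)=4^{-r}\sum_P(P\rho P-\rho)$, where $P$ runs over the Pauli strings on qubits $1,\dots,r$. This map is diagonal in the Pauli basis. It equals $-1$ on every string whose first letter is not $I$.

**Lemma 1 (Completion to a Lindbladian).** Let $\mathcal C$ be a real map on qubits $1,\dots,r$ with $\operatorname{tr}\circ\mathcal C=0$ and $\|\mathcal C\|\le c$. Then $4^rc\,\mathcal D_r$ and $\mathcal C+4^rc\,\mathcal D_r$ are Lindbladians, and both satisfy $|\cdot|_\kappa\le2c\,16^re^{\kappa r}$.

*Proof.* The map $\mathcal C$ has at most $16^r$ coefficients, each of modulus at most $c$, and its matrix $a$ satisfies $a\succeq-c$. Adding $4^rc\,\mathcal D_r$ adds $c$ to each diagonal entry of $a$. ∎

Throughout, we set

$$
g=1+4^5e^{5\kappa},\qquad \mu=6\kappa+23.
$$

Then for all $k\ge1$,

$$
r\le6k,\quad c=e^{(4-\mu)k}\qquad\Longrightarrow\qquad 2c\,16^re^{\kappa r}\le e^{-k}. \tag{A3}
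$$

## Appendix B: An autonomous timer

The timer combines a Feynman clock [14] with a dissipative difference scheme [15]. The general principle that coherence sharpens an autonomous clock appears in Ref. [16]. What we need in addition is locality, logarithmic size and relaxation from every state.

**Lemma 2 (Timer).** Fix $\kappa>0$ and an integer $p\ge2$. For all large $T$ there are an integer $s$ with $2^s=\Theta(T)$ and a time $\tau=\Theta(T^{1/p})$ such that the following holds. For every $u\in[T/2,T]$ and $\nu\in[0,1]^s$, there is a Lindbladian $\mathcal T$ on a *cell* of $5s$ consecutive qubits with these properties.

1. *(Locality.)* $|\mathcal T|_\kappa\le g$.

2. *(Relaxation.)* The channel $\mathcal R$ that resets the cell to a fixed pure state, the vacuum, satisfies $\mathcal T\mathcal R=\mathcal R\mathcal T=0$. For all $t\ge u+\tau$,
$$\|e^{t\mathcal T}(1-\mathcal R)\|\le\zeta:=\exp\big(-T^{1/(3p)}\big).$$

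3. *(Storage.)* There is a channel $\mathcal W$ from $s$ clock qubits and $s$ memory qubits into the cell, and a completely positive, trace-nonincreasing map $\mathcal V$ in the other direction, with
$$\mathcal V\mathcal R=0,\qquad \mathcal Ve^{t\mathcal T}\mathcal W(\rho)=q(t)\,e^{-itH_\nu}\rho\,e^{itH_\nu}.$$
Here $H_\nu=\sum_i\nu_i|1\rangle\langle1|_i$ acts on the clock qubits. The function $q$ takes values in $[0,1]$, does not depend on $\nu$, and is at least $1/2$ on $[0,u]$.

*Proof.* We first build a generator $\mathcal T_0$ that runs at unit speed. Constants $C$ depend only on $p$ and may change from line to line.

**The counter.** Divide the cell into $s$ sites of five qubits. One basis state of a site is the empty state $\varnothing$. Another 24 are labeled by a clock bit, a memory bit and one of six symbols: the digits $0,1$, the heads $\mathsf L,\mathsf R,\mathsf U$, and the blank $\square$. The other seven basis states are unused. The vacuum has all sites empty. Let $\mathsf N$ count the nonempty sites.

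A basis state of the cell is *legal* if every site carries a symbol and the symbols read: zero or more digits, one head, zero or more blanks. There are $\ell=3(2^s-1)$ legal words. Consider the rules

$$
\mathsf L\square\to0\mathsf L,\qquad 0\mathsf U\to\mathsf R\square,\qquad \mathsf R\square\to1\mathsf L,\qquad 1\mathsf U\to\mathsf U\square,
$$

together with $\mathsf L\to\mathsf R$ and $\mathsf R\to\mathsf U$ on site $s$. They perform a depth-first traversal of a binary tree, in which the digits name the current vertex. They therefore arrange the legal words in a path $x=1,\dots,\ell$, running from $\mathsf L\square\cdots\square$ to $\mathsf U\square\cdots\square$. The legal subspace is $\mathbb C^\ell\otimes\text{clock}\otimes\text{memory}$.

For $i<s$, let $S_i$ apply the two-site rules at sites $i,i+1$. Let $S_s$ apply the one-site rules. These operators keep the clock and memory bits, and they vanish when no rule applies. The rules and their reverses preserve legality. Hence each $S_i$ commutes with the projector onto the legal subspace, and also with $\mathsf N$. On the legal subspace, $S=\sum_iS_i$ is the shift $|x\rangle\mapsto|x+1\rangle$, with $S|\ell\rangle=0$.

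Let $E_i$ project onto a head at site $i$, and put $S_{[i]}=\sum_{|j-i|\le p}S_j$. The head moves by at most one site per step. On the legal subspace we thus have $E_iS_{[i]}^d=E_iS^d$ for $d\le p$, and $\sum_iE_i=1$.

**The generator.** Choose real $c_1,\dots,c_p$ with $2\sum_dc_d\sin(d\xi)=\xi+O(\xi^{2p+1})$, by solving a Vandermonde system. Define the Hamiltonian by

$$
-iH=\sum_{i=1}^s\sum_{d=1}^pc_d\big(E_iS_{[i]}^d-\text{h.c.}\big).
$$

There are three families of jump operators $J$.

* (a) $|\varnothing\rangle\langle\alpha|_i\,(1-S_{[i]})^p$, for each site $i$ and each basis state $\alpha$ that carries a head.
* (b) $|\varnothing\rangle\langle\alpha|_1\sum_{d=m}^p(-1)^d\binom pdS_{[1]}^{d-m}$, for $1\le m\le p$ and each $\alpha$ that carries $\mathsf U$.
* (c) $|\varnothing\varnothing\rangle\langle\alpha\alpha'|_{i,i+1}$, for each $i<s$ and each pair of basis states that occurs at these sites neither in a legal state nor in the vacuum.

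The terms have bounded range and norm, and there are boundedly many per site. So $|\mathcal T_0|_\kappa\le1/v_0$ for some $v_0=v_0(\kappa,p)\in(0,1]$. Both $H$ and all $J$ annihilate the vacuum, which gives $\mathcal T_0\mathcal R=\mathcal R\mathcal T_0=0$.

Put $K=\sum J^\dagger J$ and $G=-iH-K/2$. Both commute with $\mathsf N$ and with the legal projector. Every jump lowers $\mathsf N$ by one or by two, and its range is orthogonal to the legal subspace.

Call a basis state *bad* if it is neither legal nor the vacuum. Every bad state enables a jump of type (c). Indeed, suppose that a state other than the vacuum enables none. Then every site carries a symbol, a digit is followed by a digit or a head, and a head or blank is followed by a blank. Also, the word neither starts with a blank nor ends with a digit. It is therefore legal. It follows that $K\succeq1$ on the bad subspace.

On the legal subspace, type (c) vanishes. Let $\hat S$ be the shift on $\ell^2(\mathbb Z)$, and restrict $(1-\hat S)^p$ to the columns $1,\dots,\ell$. Type (a) contributes rows $1,\dots,\ell$ of this matrix to $K$. Type (b) contributes rows $\ell+1,\dots,\ell+p$, because $x=\ell$ is the only legal word that begins with $\mathsf U$. All other rows vanish. Writing $\hat S=e^{-i\xi}$, we conclude that on the legal subspace $G$ is the compression to $\{1,\dots,\ell\}$ of the convolution with symbol

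$$
\hat G(\xi)=-2i\sum_dc_d\sin(d\xi)-\tfrac12(2-2\cos\xi)^p. \tag{B1}
$$

**Relaxation.** Set $\beta=\ell^{-1/(2p)}$ and $w=\ell^{1/p}$. The entire function $\hat G(\xi)+i\xi$ vanishes to order $2p$ at zero. For real $|\xi|\le\pi$, bounding its derivative and then using Young's inequality gives

$$
\operatorname{Re}\hat G(\xi-i\beta)\le-\beta-\tfrac12\Big(\frac{2|\xi|}{\pi}\Big)^{2p}+C\beta(|\xi|+\beta)^{2p-1}\le-\beta+\frac C\ell .
$$

Let $D=\sum_xe^{-\beta x}|x\rangle\langle x|$. The matrix $DGD^{-1}$ is the compression of the convolution with symbol $\hat G(\xi-i\beta)$. Hence, on the legal subspace,

$$
G^\dagger D^2+D^2G\preceq-(2\beta-C/\ell)D^2. \tag{B2}
$$

Put $\Gamma=2^s4^p\ell\,e^{2\beta\ell}$. Let $V$ equal $\Gamma D^2$ on the legal subspace, $2^{\mathsf N}$ on the bad subspace, and zero on the vacuum. The properties of the jumps give $J^\dagger VJ\preceq2^{\mathsf N-1}J^\dagger J$, so

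$$
\mathcal T_0^\dagger(V)\preceq G^\dagger V+VG+2^{\mathsf N-1}K .
$$

The right side is block diagonal. On the vacuum it vanishes. On the bad subspace it equals $-KV/2\preceq-V/2$. On the legal subspace we use (B2) and $2^{\mathsf N-1}K\preceq2^s4^p\preceq V/\ell$. For large $\ell$ we obtain

$$
\mathcal T_0^\dagger(V)\preceq-(2\beta-C/\ell)V. \tag{B3}
$$

We have $V\preceq\Gamma$ everywhere and $V\succeq1$ off the vacuum. Therefore, from any input, the probability of being outside the vacuum at any time $t\ge\ell+w$ is at most

$$
\eta=\Gamma e^{-(2\beta-C/\ell)(\ell+w)}\le C\ell^2\exp\big(-2\ell^{1/(2p)}\big).
$$

By the gentle measurement lemma, the joint state of the cell and any reference system is within $2\sqrt\eta$ in trace norm of its projection onto the vacuum. That projection is fixed by $\mathcal R$. Hence $\|e^{t\mathcal T_0}(1-\mathcal R)\|\le4\sqrt\eta$.

**Storage.** Fix a nonzero smooth function $\varphi$ supported in $[-1,1]$, and set $\phi_t(x)=\varphi((x-2w-t)/w)$. For $0\le t\le\ell-4w$, this vector is supported in $\{1,\dots,\ell\}$, and $\|\phi_t\|^2=(1+o(1))w\int|\varphi|^2$ uniformly in $t$. Taylor's theorem and (B1) give $\|\partial_t\phi_t-G\phi_t\|\le Cw^{-2p}\sqrt w$. Since $e^{tG}$ is a contraction,

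$$
\|e^{tG}\phi_0-\phi_t\|\le C\ell\,w^{-2p}\sqrt w=C\sqrt w/\ell .
$$

So $\phi=\phi_0/\|\phi_0\|$ satisfies $\|e^{tG}\phi\|^2\ge1/2$ for $t\le\ell-4w$.

Let $\mathcal W(\rho)=|\phi\rangle\langle\phi|\otimes\rho$. Let $\mathcal V$ project onto the legal subspace and trace out $x$. No jump enters the legal subspace, so $\mathcal Ve^{t\mathcal T_0}\mathcal W(\rho)=\|e^{tG}\phi\|^2\rho$.

**Setting the time.** Choose $s$ so that $\ell\in[v_0T/6,\,v_0T/2]$, and put $v=(\ell-4w)/u$. For large $T$, we have $v\in[v_0/7,v_0]$. Define

$$
\mathcal T=v\,\mathcal T_0-i[H_\nu,\cdot\,],
$$

where the $i$th term of $H_\nu$ vanishes on the empty and unused states of site $i$. The added Hamiltonian contributes at most $4^5e^{5\kappa}$ to $|\mathcal T|_\kappa$, which proves property 1. It commutes with $V$, so (B3) holds for $\mathcal T$ with the rate multiplied by $v$. Take $\tau=35T^{1/p}/v_0$. Then $v(u+\tau)\ge\ell+w$, and $4\sqrt\eta\le\zeta$ for large $T$, which proves property 2. Property 3 holds with $q(t)=\|e^{vtG}\phi\|^2$. ∎

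## Appendix C: Cancelling a signal

### 1. Recording and playback

A *block* $B$ consists of $N\ge4$ cells with a common time $u$. Put $k=Ns$. The block occupies $5k$ qubits and stores $k$ clock qubits and $k$ memory qubits. Give the first $2s$ clock qubits the frequencies $2^{-1},\dots,2^{-2s}$, and give the others frequency $1$. Set

$$
\omega=4^{-s},\qquad m_*=\frac{k}{2\omega}.
$$

For every integer $0\le m\le m_*$, the clock has a basis state $|m\rangle$ of energy $m\omega$.

Let $\mathcal T_B$ be the sum of the cell generators. For $U\subseteq[N]$ and a parameter $b$, define

$$
\Pi_U=\bigotimes_{i\in U}(1-\mathcal R)\otimes\bigotimes_{i\notin U}\mathcal R,\qquad \Pi=\sum_{|U|\le N/b}\Pi_U .
$$

The $\Pi_U$ are mutually annihilating idempotents that sum to the identity and commute with $\mathcal T_B$. They satisfy $\sum_U\|\Pi_U\|\le3^N$. For $t\ge u+\tau$, Lemma 2 gives

$$
\|e^{t\mathcal T_B}\Pi_{[N]}\|\le\zeta^N,\qquad\|e^{t\mathcal T_B}(1-\Pi)\|\le2^N\zeta^{N/b}. \tag{C1}
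$$

**Lemma 3 (Playback).** Let $A$ be a system of $n_A$ further qubits with $n_A+5k/b+N\le k$. Let $F(t)=\sum_{|m|\le m_*}F_me^{im\omega t}$ be a real map on $AB$ for every real $t$, with $\|F_m\|\le c^2$. Then there are real maps $\mathcal E$ from $AB$ to $B$ and $\mathcal F$ from $B$ to $AB$, each of norm at most $e^{2k}c$, such that

$$
\mathcal E=\Pi_{[N]}\mathcal E,\qquad\mathcal F=\mathcal F\,\Pi_{[N]},\qquad\mathcal Fe^{t\mathcal T_B}\mathcal E=q(t)^NF(t)\,\Pi\quad(t\ge0).
$$

*Proof.* For $|U|\le N/b$, let $\mathcal S_U$ be the following channel. It discards the cells outside $U$, and writes $A$, the cells in $U$ and the $N$-bit label $U$ into $k$ memory qubits. Let $\mathcal S^-$ be a channel that reads the label, returns the stored qubits to their places, and fills the other cells with the vacuum. Then $\mathcal S=\sum_{|U|\le N/b}\mathcal S_U\Pi_U$ satisfies $\mathcal S^-\mathcal S=\Pi$ and $\|\mathcal S\|\le3^N$.

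Let $|\Omega\rangle$ be the uniform superposition of the clock states $|0\rangle,\dots,|m_*\rangle$. For $m\ge0$, put $O_m=(m_*+1)|m\rangle\langle0|$ and $O_{-m}=O_m^\dagger$. After the clock evolves from $|\Omega\rangle$ for time $t$, the expectation of $O_m$ is $e^{im\omega t}$. Define

$$
\mathcal E(\rho)=c\,\Pi_{[N]}\mathcal W^{\otimes N}\big(|\Omega\rangle\langle\Omega|\otimes\mathcal S(\rho)\big),\qquad
\mathcal F(\rho)=\frac1c\sum_{m}F_m\,\mathcal S^-\big(\operatorname{tr}_{\rm clock}[O_m\mathcal V^{\otimes N}(\rho)]\big).
$$

Both maps are real, since $F_{-m}(\rho)=F_m(\rho^\dagger)^\dagger$. The three identities follow from $\mathcal V\mathcal R=0$ and the storage property. The norms are at most $6^Nc$ and $(k4^s+1)^2c$, and both are at most $e^{2k}c$ because $k\ge4s$. ∎

### 2. One stage of the cascade

We use flag qubits to keep the different roles of the system apart. Suppose that a set of flags containing qubit 1 has been chosen. Read the letters of a Pauli string on the flags from left to right. Let $\mathcal P_Z$ project onto the strings for which all of these letters are $Z$. Let $\mathcal P_X$ and $\mathcal P_Y$ project onto the strings for which the first letter other than $Z$ is $X$ and $Y$, respectively.

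In all three sectors, the letter on qubit 1 is not $I$. The projector onto a single letter of one qubit has diamond norm one, so $\|\mathcal P_\alpha\|$ is at most the number of flags. Let $Z_{\rm fl}$ be the product of $Z$ over all flags.

**Definition (Stage).** A *stage* on $r$ qubits consists of a set of flags, a Lindbladian $\mathcal L$, real maps $\mathcal X$ and $\mathcal Y$, a Hermitian operator $\sigma$ and a rate $\gamma\ge0$, such that:

* $\mathcal L$ commutes with $\mathcal P_X$, $\mathcal P_Y$ and $\mathcal P_Z$;
* $\mathcal X=\mathcal P_X\mathcal X$ and $\mathcal Y=\mathcal Y\mathcal P_Y$;
* $\mathcal P_Z\sigma=\sigma$, $\ \mathcal L\sigma=-\gamma\sigma$ and $\|\sigma\|_1=\operatorname{tr}(Z_{\rm fl}\sigma)=1$.

Its *error* at time $t$ is $\max\{\|e^{t\mathcal L}\mathcal X\|,\ \|\mathcal Ye^{t\mathcal L}\|\}$. The error is nonincreasing in $t$.

**Lemma 4 (Cancellation).** There is an integer $b=b(\kappa)\ge20$ such that the following holds for fixed $p$ and all large $T$. Let $k=Ns$ with $N\ge4$, and let $u\in[T/2,\,T-\tau]$. Suppose that a stage on $r\le6k/b$ qubits has $|\mathcal L|_\kappa\le g+1$, $\gamma\le1/T$, and error at most $\delta=e^{-2\mu k}$ at time $u$.

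Append a block $B$ and then one new flag. On the resulting $r'=r+5k+1\le6k$ qubits, there is a stage with error at most $\delta^b$ at time $u+\tau$. It has the form

$$
\mathcal L'=\mathcal L+\mathcal T_B+\mathcal C+\gamma_1\mathcal D_{r'},\qquad\mathcal X'=\mathcal X+\hat{\mathcal E}_X,\qquad\mathcal Y'=\mathcal Y+\hat{\mathcal F}_Y,\qquad\gamma'=\gamma+\gamma_1 .
$$

The new terms satisfy

$$
\gamma_1\le e^{-k},\qquad|\mathcal C+\gamma_1\mathcal D_{r'}|_\kappa\le e^{-k},\qquad\|\hat{\mathcal E}_X\|,\ \|\hat{\mathcal F}_Y\|\le e^{(3-\mu)k}.
$$

In terms of the old projectors, they also satisfy

$$
\hat{\mathcal E}_X=\mathcal P_Z\hat{\mathcal E}_X,\qquad\hat{\mathcal F}_Y=\hat{\mathcal F}_Y\mathcal P_Z,\qquad\mathcal C=\mathcal P_X\mathcal C\mathcal P_Z+\mathcal P_Z\mathcal C\mathcal P_Y. \tag{C2}
$$

*Proof.* Choose $b\ge20$ with

$$
\sqrt b\ge3\cdot22^2(g+1)^2,\qquad b^{3/2}/16\ge2\mu b+2. \tag{C3}
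$$

Then take $T$ large. This makes $s$ and $k$ large, and it ensures

$$
b^{3/2}\le T/2,\qquad T\le e^k,\qquad 2\pi/\omega\ge2T,\qquad \ln(1/\zeta)\ge sb\,(2\mu b+2). \tag{C4}
$$

Write $\mathcal L^0=\mathcal L+\mathcal T_B$ and $u'=u+\tau$. Let $A$ consist of the old qubits and the new flag. The size condition of Lemma 3 holds, since $11k/b+1+k/s\le k$.

**The signals.** We will cancel

$$
\Phi_X(t)=e^{t\mathcal L^0}\mathcal X\,\Pi,\qquad\Phi_Y(t)=\mathcal Ye^{t\mathcal L^0}\Pi .
$$

Each $\Pi_U$ commutes with $\mathcal L^0$, $\mathcal X$ and $\mathcal Y$. On its range, the cells outside $U$ can be dropped from $\mathcal L^0$. For $|U|\le N/b$, the remaining generator has norm at most $\Lambda=22(g+1)k/b$. Hence, for $\alpha\in\{X,Y\}$ and complex $z$,

$$
\|\Phi_\alpha(u+z)\|\le3^N\delta\,e^{\Lambda|z|}. \tag{C5}
$$

**The pulses.** Let $\psi$ be the Gaussian density with mean $u$ and variance $\varsigma^2=b^{3/2}/k$. By (C3), $\varsigma^2\Lambda^2\le k/3$. Combine (C5) with $\sqrt2\cdot3^N\le e^{k/2}$ and the inequalities

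$$
\Lambda|x|\le\frac{x^2}{4\varsigma^2}+\varsigma^2\Lambda^2,\qquad\Lambda|y|\le\frac{y^2}{2\varsigma^2}+\frac{\varsigma^2\Lambda^2}{2}.
$$

This shows that the entire function $\Psi_\alpha=\psi\,\Phi_\alpha$ obeys

$$
\|\Psi_\alpha(u+x+iy)\|\le\frac{e^k\delta}{\sqrt{4\pi\varsigma^2}}\exp\Big(\frac{y^2}{\varsigma^2}-\frac{x^2}{4\varsigma^2}\Big). \tag{C6}
$$

In the Fourier transform $\tilde\Psi_\alpha(\xi)=\int\Psi_\alpha(t)e^{-i\xi t}dt$, move the contour to $y=-\varsigma^2\xi/2$. We obtain

$$
\|\tilde\Psi_\alpha(\xi)\|\le e^k\delta\,e^{-\varsigma^2\xi^2/4}. \tag{C7}
$$

The playback will be multiplied by the envelope $e^{-\gamma t}q(t)^N$. We compensate for it with the number

$$
\mathsf z=\int_0^{u'}\psi(t)\,e^{-\gamma t}q(t)^N\,dt\ \ge\ \frac{2^{-N}}{3e}\ \ge\ e^{-k}.
$$

Here we used $q\ge1/2$ on $[0,u]$, $\gamma u\le1$ and $\int_0^u\psi\ge1/3$. Now define

$$
F_\alpha(t)=-\frac{\omega}{2\pi\mathsf z}\sum_{|m|\le m_*}\tilde\Psi_\alpha(m\omega)\,e^{im\omega t}.
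$$

These are real maps, and their Fourier coefficients have norm at most $e^{2k}\delta$. They inherit the identities $F_X=\mathcal P_XF_X\Pi$ and $F_Y=F_Y\Pi\mathcal P_Y$.

By Poisson summation, the same series taken over all $m$ equals $-\mathsf z^{-1}\sum_{l\in\mathbb Z}\Psi_\alpha(t+2\pi l/\omega)$. Fix $t\in[0,T]$. For $l\neq0$, the $l$th argument is at distance at least $|l|T$ from $u$. By (C4) and (C6), the terms with $l\ne0$ contribute at most

$$
e^{2k}\delta\sqrt k\sum_{l\ne0}e^{-l^2b^{3/2}k/4}.
$$

By (C7), the omitted frequencies contribute at most

$$
\frac{e^{2k}\delta}{\pi}\int_{k/2}^\infty e^{-\varsigma^2\xi^2/4}\,d\xi .
$$

Each of these is at most $e^{2k}\delta\,e^{-b^{3/2}k/16}$. Since $2e^{2k}\delta\le1$,

$$
\big\|F_\alpha(t)+\mathsf z^{-1}\psi(t)\Phi_\alpha(t)\big\|\le e^{-b^{3/2}k/16}\qquad(0\le t\le T). \tag{C8}
$$

**The couplings.** Apply Lemma 3 to $F_\alpha$ with $c=e^{(1-\mu)k}$. This gives maps $\mathcal E_\alpha$ and $\mathcal F_\alpha$ of norm at most $e^{(3-\mu)k}$. Let $\alpha$ also denote the corresponding Pauli matrix on the new flag, and put

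$$
\hat{\mathcal E}_\alpha(\rho)=\sigma\otimes\mathcal E_\alpha(\rho)\otimes\frac\alpha2,\qquad
\hat{\mathcal F}_\alpha(\rho)=\mathcal F_\alpha\big(\operatorname{tr}_A[(Z_{\rm fl}\otimes\alpha)\rho]\big),
$$

where $Z_{\rm fl}$ refers to the old flags. These are real maps with the same norm bound. The properties of $\sigma$ give

$$
\hat{\mathcal F}_\alpha\,e^{t\mathcal L^0}\,\hat{\mathcal E}_\alpha=e^{-\gamma t}q(t)^NF_\alpha(t). \tag{C9}
$$

Set

$$
\mathcal C=\mathcal P_X\hat{\mathcal F}_X+\hat{\mathcal E}_Y\mathcal P_Y .
$$

This map is real and its range is traceless. Its norm is at most $2re^{(3-\mu)k}\le e^{(4-\mu)k}$. Take $\gamma_1=4^{r'}e^{(4-\mu)k}$. By Lemma 1 and (A3), $\mathcal L'$ is a Lindbladian and the stated bounds hold.

**The sectors.** For $\alpha\in\{X,Y,Z\}$, let $\mathcal Q_\alpha$ project onto the strings in the old $Z$ sector whose letter on the new flag is $\alpha$. The five projectors $\mathcal P_X,\mathcal P_Y,\mathcal Q_X,\mathcal Q_Y,\mathcal Q_Z$ are mutually orthogonal and commute with $\mathcal L^0$. The new sectors are

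$$
\mathcal P'_X=\mathcal P_X+\mathcal Q_X,\qquad\mathcal P'_Y=\mathcal P_Y+\mathcal Q_Y,\qquad\mathcal P'_Z=\mathcal Q_Z .
$$

By construction, $\hat{\mathcal E}_\alpha=\mathcal Q_\alpha\hat{\mathcal E}_\alpha$ and $\hat{\mathcal F}_\alpha=\hat{\mathcal F}_\alpha\mathcal Q_\alpha$. Therefore

$$
\mathcal C=\mathcal P_X\mathcal C\mathcal Q_X+\mathcal Q_Y\mathcal C\mathcal P_Y. \tag{C10}
$$

These identities imply (C2) and the first two properties of a stage. The third holds for $\sigma'=\sigma\otimes\text{vacuum}\otimes Z/2$. Equation (C10) also gives $\mathcal Ce^{t\mathcal L^0}\mathcal C=0$. Together with (C9), it gives

$$
\mathcal Ce^{t\mathcal L^0}\mathcal X'=e^{-\gamma t}q(t)^NF_X(t),\qquad\mathcal Y'e^{t\mathcal L^0}\mathcal C=e^{-\gamma t}q(t)^NF_Y(t).
$$

**The error.** The map $\mathcal D_{r'}$ equals $-1$ on each sector. So (A2) yields

$$
e^{\gamma_1u'}e^{u'\mathcal L'}\mathcal X'=e^{u'\mathcal L^0}\mathcal X+e^{u'\mathcal L^0}\hat{\mathcal E}_X+\int_0^{u'}e^{-\gamma t}q(t)^N\,e^{(u'-t)\mathcal L^0}F_X(t)\,dt,
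$$

$$
e^{\gamma_1u'}\mathcal Y'e^{u'\mathcal L'}=\mathcal Ye^{u'\mathcal L^0}+\hat{\mathcal F}_Ye^{u'\mathcal L^0}+\int_0^{u'}e^{-\gamma t}q(t)^N\,F_Y(t)\,e^{(u'-t)\mathcal L^0}\,dt .
$$

By (C8), replacing $F_\alpha$ with $-\mathsf z^{-1}\psi\Phi_\alpha$ changes each integral by at most $Te^{-b^{3/2}k/16}$. After the replacement, the definition of $\mathsf z$ makes the integral exactly $-\Phi_\alpha(u')$. The two right sides then become

$$
e^{u'\mathcal L^0}\mathcal X(1-\Pi)+e^{u'\mathcal L^0}\Pi_{[N]}\hat{\mathcal E}_X
\qquad\text{and}\qquad
\mathcal Ye^{u'\mathcal L^0}(1-\Pi)+\hat{\mathcal F}_Y\Pi_{[N]}e^{u'\mathcal L^0}.
$$

Factor $e^{u'\mathcal L^0}=e^{u'\mathcal L}\otimes e^{u'\mathcal T_B}$ and apply (C1). By (C3) and (C4), the new error is at most

$$
Te^{-b^{3/2}k/16}+2^N\zeta^{N/b}+\zeta^N\le3e^{-k}e^{-2\mu bk}\le\delta^b. \qquad∎
$$

## Appendix D: The lower bound

**Theorem 5 (Doubly exponential indistinguishability).** For every $\kappa>0$ there is an $\varepsilon_0>0$ with the following property. For every $\theta\in(0,1)$ there is a $t_*$ such that, for all $t_0\ge t_*$, $\varepsilon\in(0,\varepsilon_0]$ and $n\ge1$, there are $n$-qubit Lindbladians $\mathcal L^{(0)},\mathcal L^{(1)}$ with $|\mathcal L^{(i)}|_\kappa\le1$,

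$$
h_{Z_1}(\mathcal L^{(0)})=0,\qquad h_{Z_1}(\mathcal L^{(1)})=3\varepsilon,
$$

and

$$
\sup_{t\ge t_0}\big\|e^{t\mathcal L^{(1)}}-e^{t\mathcal L^{(0)}}\big\|\ \le\ \eta:=\max\Big\{e^{-n},\ \varepsilon^{\exp(t_0^{1-\theta})}\Big\}.
$$

Consequently, every protocol for Problem 1 makes at least $2/(3\eta)$ queries. This holds with adaptively chosen durations, arbitrary ancillas and arbitrary channels between queries.

*Proof.* Fix an integer $p>1/\theta$. Let $T$ be large and let $\lambda\in(0,1]$. We choose both at the end.

**The cascade.** Stage 0 lives on qubit 1. It has $\sigma=Z/2$, $\gamma=0$ and

$$
\mathcal L_0(\rho)=\tfrac12(Z\rho Z-\rho),\qquad\mathcal X_0(\rho)=\tfrac{\sqrt\lambda}2X\operatorname{tr}(X\rho),\qquad\mathcal Y_0(\rho)=-\tfrac{\sqrt\lambda}2X\operatorname{tr}(Y\rho).
$$

Its error at time $T/2$ is $\sqrt\lambda\,e^{-T/2}$. Let $k_1$ be the largest multiple of $s$ that is at most $(T+\ln(1/\lambda))/(4\mu)$. Then this error is at most $e^{-2\mu k_1}$. For large $T$,

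$$
k_1\ge\frac{T+\ln(1/\lambda)}{8\mu}\ge\max\{4s,\,b\}.
$$

Put $k_j=b^{j-1}k_1$ and $j_*=\lfloor T/(2\tau)\rfloor$. For large $T$, we have $\sum_je^{-k_j}\le1/T$.

Apply Lemma 4 successively with $k=k_1,\dots,k_{j_*}$. Stage $j\ge1$ occupies $r_j\le6k_j=6k_{j+1}/b$ qubits, and $r_0=1\le 6k_1/b$. Its rate $\gamma$ is at most $1/T$. The cells are disjoint from each other and from qubit 1, so $|\mathcal L_j|_\kappa\le g+1$. The hypotheses of the lemma therefore hold at every step. Stage $j$ has error at most

$$
\delta_j=e^{-2\mu k_{j+1}}
$$

at time $T/2+j\tau\le T$. Moreover, $\|\mathcal X_j\|,\|\mathcal Y_j\|\le2$.

From now on, let $j\le j_*$ be the largest index with $r_j\le n$. The remaining qubits are idle.

**The two generators.** Put $\Delta=\mathcal X_j\mathcal Y_j$. Then $\Delta=\sum_{i=0}^j\Delta_i$, where $\Delta_0=\mathcal X_0\mathcal Y_0$ and

$$
\Delta_i=(\mathcal X_i-\mathcal X_{i-1})\mathcal Y_i+\mathcal X_{i-1}(\mathcal Y_i-\mathcal Y_{i-1})\qquad(i\ge1).
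$$

Each $\Delta_i$ is real, acts on the first $r_i$ qubits and has traceless range. Its norm is at most $c_i$, where $c_0=1$ and $c_i=e^{(4-\mu)k_i}$ for $i\ge1$. Define

$$
\mathcal M_0=\mathcal L_j+\sum_{i=0}^j4^{r_i}c_i\,\mathcal D_{r_i},\qquad\mathcal M_1=\mathcal M_0+\Delta .
$$

By Lemma 1 and (A3), both are Lindbladians, and

$$
|\mathcal M_0|_\kappa,\ |\mathcal M_1|_\kappa\le g_1:=g+2+32e^\kappa .
$$

**Indistinguishability.** The generator $\mathcal M_0$ commutes with the sector projectors of stage $j$. On each sector it equals $\mathcal L_j-\bar\gamma$, where $\bar\gamma=\sum_i4^{r_i}c_i\ge4$. Since $\Delta=\mathcal P_X\Delta\mathcal P_Y$, we have $\Delta e^{t\mathcal M_0}\Delta=0$. By (A2),

$$
e^{t\mathcal M_1}-e^{t\mathcal M_0}=e^{-\bar\gamma t}\int_0^t\big(e^{(t-t')\mathcal L_j}\mathcal X_j\big)\big(\mathcal Y_je^{t'\mathcal L_j}\big)\,dt' .
$$

If $t\ge2T$, then one of $t'$ and $t-t'$ is at least $T$. The corresponding factor has norm at most $\delta_j$, and the other has norm at most 2. Hence

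$$
\|e^{t\mathcal M_1}-e^{t\mathcal M_0}\|\le2te^{-4t}\delta_j\le\delta_j\qquad(t\ge2T). \tag{D1}
$$

**The hidden field.** Equation (A1) with $W=[n]$ gives

$$
\chi_{Z_1,I}=8^{-n}\sum_O\operatorname{tr}[O\,\mathcal M(Z_1O)].
$$

This sum involves only those Pauli matrix elements of $\mathcal M$ that exchange $X\leftrightarrow Y$ or $I\leftrightarrow Z$ on qubit 1.

The dephasing term, the timers and the maps $\mathcal D_r$ preserve the letter on qubit 1. Consider next a nonzero matrix element of a coupling $\mathcal C$, or of a $\Delta_i$ with $i\ge1$. By (C2), its input and output letters on qubit 1 are both different from $I$, and at least one of them is $Z$. So none of these terms contributes.

Only $\Delta_0$ remains. It maps $Y\mapsto-\lambda X$ and annihilates $I$, $X$ and $Z$, which gives $\chi_{Z_1,I}=-i\lambda/4$. Thus $h_{Z_1}(\mathcal M_0)=0$ and $h_{Z_1}(\mathcal M_1)=\lambda/4$.

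**Choice of parameters.** Set

$$
\varepsilon_0=\frac1{12g_1},\qquad\lambda=12g_1\varepsilon,\qquad T=\frac{t_0}{2g_1},\qquad\mathcal L^{(i)}=\frac{\mathcal M_i}{g_1}.
$$

The norms and fields are as claimed. By (D1), it remains to show that $\delta_j\le\eta$.

If $j<j_*$, then $n<r_{j+1}\le6k_{j+1}$, so $\delta_j\le e^{-n}$.

If $j=j_*$, note that $T+\ln(1/\lambda)\ge\ln(1/\varepsilon)$ once $T\ge\ln(12g_1)$. Hence $\delta_j\le\varepsilon^{b^{j_*}/4}$. Since $j_*=\Theta(t_0^{1-1/p})$ and $1/p<\theta$, we have $b^{j_*}/4\ge\exp(t_0^{1-\theta})$ for large $t_0$. All largeness conditions depend only on $\kappa$ and $\theta$.

**Queries.** A solution of Problem 1 distinguishes the two generators with probability at least $2/3$. Its final states in the two cases therefore differ by at least $2/3$ in trace norm. A query whose duration is selected by a classical register changes by at most $\eta$ in diamond norm when one generator replaces the other. Replacing the queries one at a time gives $N_{\exp}\,\eta\ge2/3$. ∎

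## Appendix E: The learning algorithm

**Theorem 6 (Ansatz-free learning at any time resolution).** For every $\kappa>0$ there is a constant $C$ such that the following holds for all $t_0\ge0$ and $\varepsilon\in(0,1/2]$. Put $\mathcal N=(1/\varepsilon)^{\exp(C(1+t_0))}$. A nonadaptive protocol solves Problem 1 with at most $\mathcal N\log(2n)$ queries and $n\mathcal N\log(2n)$ arithmetic operations. It uses only product Pauli eigenstates and single-qubit Pauli measurements.

*Proof.* Implied constants depend only on $\kappa$. Let $r=\lceil\kappa^{-1}\ln(2/\varepsilon)\rceil$. For Pauli strings $O$ and $O'$, define

$$
f_{O,O'}(t)=2^{-n}\operatorname{tr}\big[O\,e^{t\mathcal L}(O')\big].
$$

**From slopes to coefficients.** A term whose span is longer than $r$ has a coefficient of modulus at most $\varepsilon/2$, and we report it as zero. For any other term, let $W$ be its span enlarged by $r$ qubits on each side, within the chain. Apply (A1), taking $Q=I$ for a Hamiltonian term.

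The summand $R=I$ on the right side of (A1) is the required entry of $\chi$. Every other summand is a dissipative coefficient whose span contains that of the target and is longer than $r$. By Eq. (2), their moduli sum to at most $e^{-\kappa r}\le\varepsilon/2$. The left side is an average of slopes $f'_{O,O'}(0)$ multiplied by phases.

It therefore suffices to estimate $f'_{O,O'}(0)$ to error $\varepsilon/2$ whenever $O$ and $O'$ lie in a common interval of at most $3r$ qubits. There are at most $n16^{3r}$ such pairs. Fix one and write $f=f_{O,O'}$.

**Derivative bounds.** For an operator $A=\sum_PA_PP$, put $[A]_\alpha=\sum_P|A_P|e^{\alpha|P|}$, where $|P|$ is the weight. A term of $\mathcal L^\dagger$ annihilates $P$ unless its span meets the support of $P$. Otherwise it produces a multiple of one Pauli string. The multiple is at most twice the coefficient in modulus, and the weight grows by at most the length of the span. For $0\le\alpha'<\alpha\le\kappa$, Eq. (2) therefore gives

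$$
[\mathcal L^\dagger P]_{\alpha'}\le2|P|e^{\alpha'|P|}\le\frac2{e(\alpha-\alpha')}[P]_\alpha .
$$

Apply this $m$ times with $\alpha-\alpha'=\kappa/m$, and use $(m/e)^m\le m!$. Since $2^{-n}e^{t\mathcal L}(O')$ has trace norm at most one,

$$
|f^{(m)}(t)|\le B_0\Lambda^m\,m!\quad(t\ge0),\qquad B_0=e^{3\kappa r},\quad\Lambda=2/\kappa. \tag{E1}
$$

The value $f(0)$ is known. With $d=\varepsilon/(4B_0\Lambda^2)$, the quotient $(f(d)-f(0))/d$ is within $\varepsilon/4$ of $f'(0)$. So it suffices to estimate $f(d)$ to error $\eta=\min\{1,\varepsilon d/4\}$. The quantities $B_0$, $16^{3r}$ and $1/\eta$ are all at most $\varepsilon^{-O(1)}$.

**Extrapolation.** Let $h=1/(16\Lambda)$. Interpolate $f$ at the $m$ nodes $t+h+ih/m$, for $1\le i\le m$, and evaluate the interpolant at $t$. By (E1), the error is at most $B_0(2h\Lambda)^m=B_08^{-m}$. The $i$th Lagrange weight has modulus $\binom{2m}m\binom mi\frac i{m+i}$, so the moduli of the weights sum to at most $8^m$.

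Start from $t=d$ and apply this rule recursively for $K=\lceil t_0/h\rceil+1$ rounds. Use order $2^jm$ in round $j=0,\dots,K-1$. Before round $j$, the moduli of the accumulated weights sum to at most $8^{(2^j-1)m}$. That round thus adds an error of at most $B_08^{-m}$. We obtain explicit nodes $t_l\ge t_0$ and weights $w_l$ with

$$
\Big|f(d)-\sum_lw_lf(t_l)\Big|\le KB_08^{-m},\qquad\bar w:=\sum_l|w_l|\le8^{2^Km}.
$$

The nodes and weights do not depend on the pair $O,O'$, and there are at most $8^{2^Km}$ nodes. Take $m=\lceil\log_8(2KB_0/\eta)\rceil$. Then the bias is at most $\eta/2$, and

$$
8^{2^Km}\le(1/\varepsilon)^{\exp(O(1+t_0))}.
$$

**Sampling.** In each experiment, choose $l$ with probability $|w_l|/\bar w$. Prepare every qubit in a uniformly random Pauli eigenstate, evolve for time $t_l$, and measure every qubit in a uniformly random Pauli basis.

For each pair, check whether the preparation bases match $O'$ on its support and the measurement bases match $O$ on its support. If they do, record $3^{|O|+|O'|}\,\bar w\operatorname{sgn}(w_l)$ times the product of the corresponding preparation signs and outcomes. Otherwise record zero.

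This is the estimator of Ref. [12], averaged over the nodes. Its mean is $\sum_lw_lf(t_l)$, and its modulus is at most $9^{3r}\bar w$. By Hoeffding's inequality and a union bound,

$$
O\big(9^{6r}\,\bar w^2\,\eta^{-2}\log(n16^{3r})\big)
$$

experiments estimate all the means to error $\eta/2$ with probability at least $2/3$. Processing one experiment takes $n\varepsilon^{-O(1)}$ operations, as does the final inversion. Both claimed bounds follow for a sufficiently large $C$. ∎

**Remark (Pauli noise).** Suppose that all $h_P$ vanish and $a$ is diagonal, as in the hard instances of Ref. [1]. Then $f_{O,O'}=0$ for $O\ne O'$, and $f_{O,O}(t)=\exp(tf'_{O,O}(0))$ with $|f'_{O,O}(0)|\le2|O|\le6r$. Taking logarithms at $t=t_0+1$ learns such a generator from $\varepsilon^{-O(1+t_0)}\log(2n)$ experiments. The doubly exponential cost therefore cannot arise within that family.
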